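\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\wham}[1]{\smallbreak\noindent\textbf{#1}\ \ \ignorespaces}
\newcommand{\Obj}{\Gamma}
\newcommand{\opt}{\Gamma^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cs}{\mathcal{C}^\star}
\newcommand{\Cd}{\mathcal{C}^{\mathrm{det}}}
\newcommand{\LM}{\textsf{LM}}
\newcommand{\PS}{\textsf{PS}}
\newcommand{\RS}{\textsf{RS}}
\newcommand{\RC}{\textsf{RC}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Price of Confidence in PAC Optimization of Funnels:\\
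Restart, Deterministic Search, and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{What does confidence cost in global optimization, and what does it cost to do without noise altogether?}

We answer these questions for \emph{funnels}. These are objectives on a ball in $\R^d$, with a minimizer in the concentric ball of half the radius, that are star-convex up to a multiplicative distortion $\Lambda$. They may have many local minima. Work is the worst-case number of evaluations needed to reach accuracy $\eps$ with probability $1-\delta\ge3/4$.

For Lipschitz funnels with fixed $d\ge2$ and $\Lambda>1$, the optimal work over all algorithms is
\[
\min\bigl\{\log(1/\delta),\ \eps^{-(d-1)/2}\bigr\}
\]
up to powers of $\log(1/\eps)$. If the Hessian is bounded instead, the exponent is $(d-1)/4$. The second term is the deterministic complexity, and it is less than the square root of the cost of grid search. The upper bounds use only function values, and the lower bounds allow derivatives of every order.

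We also treat growing dimension. Let $\kappa\ge2$ be the Lipschitz constant divided by $\eps$, and let $1+1/d\le\Lambda\le3\kappa$. Up to factors $C^d$ and a fixed power of $\kappa$, the optimal work is
$\min\{\Lambda^d\log(1/\delta),\ \Lambda^d+\kappa^{d/2}\}$.
The first term is attained by a Metropolis version of Langevin dynamics with state-dependent temperature, and the second by a new deterministic population method.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Noise is the usual means of exploration in global optimization, and it brings a probability of failure. Kontoyiannis and Meyn \cite{KM} account for this through the $(\eps,\delta)$-PAC requirement on the output $\widehat X$ of an algorithm,
\begin{equation}
\Prob\{\Obj(\widehat X)-\opt>\eps\}\le\delta ,
\label{e:PAC}
\end{equation}
where $\opt$ is the minimum of the objective $\Obj$. Write $L=\log(1/\delta)$. For a fixed objective, their low-temperature analysis gives work $L^{1+o(1)}+O(\log(1/\eps))$ for restarted Langevin exploration followed by gradient flow. They point out that the hidden constants can grow rapidly with dimension, and they mention deterministic excitation as a possible alternative to noise.

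This leaves three questions. Is work linear in $L$ necessary? Does the cost of confidence multiply the cost of dimension, or only add to it? How well can a method do with no noise at all?

Over all Lipschitz objectives the answers are uninformative, because deterministic grid search is already optimal in order \cite{NY}. The questions have content when the landscape has enough global structure for stochastic exploration to beat a grid. We answer them, up to the factors stated below, on a scale of classes that runs from nearly star-convex objectives to all Lipschitz objectives.

\subsection{Assumptions}

Let $B(x,\rho)$ be the closed Euclidean ball, and $B_\rho=B(0,\rho)$. The objective is defined on $\X=B_2\subset\R^d$, and evaluations are made in $\X$. Throughout, $d\ge2$ and $\kappa\ge2$.

\begin{assumption}[Funnel with distortion $\Lambda\ge1$ and resolution $\kappa$]
\label{a:funnel}
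\mbox{}
\wham{(i)} There is a minimizer $x^\star\in B_1$ such that, for all $x\in\X$ and $0\le t\le1$,
\begin{equation}
\Obj(x^\star+t(x-x^\star))-\opt\le\Lambda t\,\max\{\Obj(x)-\opt,\eps\}.
\label{e:funnel}
\end{equation}
\wham{(ii)} One of two regularity conditions holds:
\begin{itemize}
\item[(L)] $\Obj$ is $\ell$-Lipschitz, and $\kappa=\ell/\eps$.
\item[(H)] $\Obj$ is $C^2$ with $\|\nabla^2\Obj\|\le\ell$, and $\kappa=\sqrt{\ell/\eps}$.
\end{itemize}
\end{assumption}

Conditions (L) and (H) define two separate classes. In each, grid search uses of order $\kappa^d$ evaluations for fixed $d$.

\wham{Examples.} Star-convex objectives satisfy \eqref{e:funnel} with $\Lambda=1$. More generally, \eqref{e:funnel} holds if $f\le\Obj-\opt\le\Lambda f$ for some $f\ge0$ that is star-convex about $x^\star$. This permits any number of local minima, as well as flat and degenerate valleys. The Rastrigin objective satisfies \eqref{e:funnel} with $\Lambda=1+20\pi^2$ in every dimension. At the other end of the scale, \emph{every} objective satisfying (L), with a minimizer in $B_1$, is a funnel with $\Lambda=3\kappa$.

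\subsection{Complexity}

An algorithm knows $d,\Lambda,\ell,\eps,\delta$. It chooses points adaptively, observes $\Obj$ at each, and returns one of them. Let $\Cs$ be the least $n$ for which some randomized algorithm with at most $n$ evaluations satisfies \eqref{e:PAC} for every objective in the class. Let $\Cd$ be the same quantity for deterministic algorithms, which must always succeed.

\begin{theorem}[Square-root law]
\label{t:fixed}
Fix $d\ge2$ and $\Lambda>1$, and consider either class in Assumption~\ref{a:funnel}. There are $c,C>0$, depending only on $d$ and $\Lambda$, such that for all $\kappa\ge2$ and $0<\delta\le1/4$,
\begin{gather}
\frac{c}{\log\kappa}\min\{L,\kappa^{(d-1)/2}\}\ \le\ \Cs\ \le\ C(\log\kappa)^5\min\{L,\kappa^{(d-1)/2}\},
\label{e:fixedPAC}\\
c\,\kappa^{(d-1)/2}\ \le\ \Cd\ \le\ C(\log\kappa)^3\,\kappa^{(d-1)/2}.
\label{e:fixedDet}
\end{gather}
The lower bounds remain valid if each evaluation also returns derivatives of every order. When only values are returned, \eqref{e:fixedDet} also holds for the star-convex objectives in class (L).
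\end{theorem}

The deterministic rate is thus $\eps^{-(d-1)/2}$ under (L), and $\eps^{-(d-1)/4}$ under (H). The second theorem is uniform in dimension and distortion, at the price of a wider gap between the bounds.

\begin{theorem}[Dimension and distortion]
\label{t:high}
There is an absolute constant $C$ such that, for class (L) with $d\ge2$, $\kappa\ge2$, $1+1/d\le\Lambda\le3\kappa$ and $0<\delta\le1/4$,
\begin{equation}
C^{-d}\kappa^{-1/2}F\le\Cs\le C^d\kappa^4F,
\qquad
F=\min\{\Lambda^dL,\ \Lambda^d+\kappa^{d/2}\}.
\label{e:high}
\end{equation}
The lower bound remains valid when derivatives of every order are returned.
\end{theorem}

Both theorems count evaluations only. Our deterministic methods keep track of a fine net of $B_1$, so we claim no saving in arithmetic over grid search.

\subsection{Contributions}

Optimality below is meant up to the factors in \eqref{e:fixedPAC}--\eqref{e:high}.

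\wham{Deterministic search at the square root of the grid.}
One evaluation may rule out only a small ball of candidate minimizers. In a funnel, a \emph{pair} of evaluations can rule out a whole segment, and $n$ evaluations contain about $n^2$ pairs. The algorithms of Section~\ref{s:det} realize this gain whatever values are observed. The lower bound shows that no algorithm gains more.

\wham{Optimality of restart.}
While the first term is the minimum in \eqref{e:fixedPAC} or \eqref{e:high}, the best way to buy confidence is to repeat a constant-confidence method $O(L)$ times and keep the best state. In this range $L$ multiplies the cost $\Lambda^d$ of dimension. Once the second term is reached, the failure probability can be made zero.

\wham{The value of noise.}
Take $\Lambda=1+1/d$ in class (L). The Langevin--Metropolis method of Section~\ref{s:menu} needs a number of evaluations polynomial in $d$ and $\kappa$, and linear in $L$. Every deterministic method needs more than $(\kappa/3)^{(d-1)/2}/(3d^{1/4})$. This includes gradient methods with any deterministic excitation and initialization. The advantage of noise disappears when $\Lambda\ge\sqrt\kappa$, where a deterministic method is optimal at every confidence level.

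\subsection{Related work}

The PAC formulation, best-state selection, and a temperature that is affine in the objective are taken from \cite{KM}. Dong and Tong \cite{DT} also combine Langevin exploration with gradient descent, and state-dependent noise is studied in \cite{ERY}. These papers analyze particular algorithms. The analysis in \cite{KM} rests on the dominant energy barrier. We use distortion instead, because the barrier does not control worst-case work: it is zero for all of the hard objectives in Section~\ref{s:lower}.

Star-convexity was used by Nesterov and Polyak \cite{NP}, and gradient methods are efficient for smooth star-convex objectives \cite{HSS}. Theorem~\ref{t:fixed} shows that no dimension-free deterministic rate survives a distortion $\Lambda>1$.

The closest work is that of Lee and Valiant \cite{LV}. They minimize star-convex functions with a randomized cutting-plane method, in time polynomial in $d$ and $\log(1/\eps)$. Their Example~1.5 defeats deterministic polynomial-time algorithms in the plane, in the absence of a Lipschitz bound, by placing the minimizer away from the lines through pairs of queries. We borrow that idea, make it quantitative, and extend it to randomized algorithms with small $\delta$. Section~\ref{s:RC} borrows their use of averages of the logarithm of the objective. To our knowledge, the deterministic upper bounds, and hence the exponent $(d-1)/2$, are new even for star-convex objectives.

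For objectives close to a convex function, annealing and Langevin methods are analyzed in \cite{BLNR,ZLC,MV}, and lower bounds appear in \cite{SV,LR}. Those results concern the error that a polynomial-time algorithm can tolerate. They do not determine the optimal dependence on confidence. A separation between deterministic and randomized methods for finding stationary points of nonsmooth functions is proved in \cite{JKLSZ}.

Several of our tools are classical. The Metropolis analysis bounds a hitting time, as in \cite{ZLC}, by canonical paths \cite{DS}. Population search uses greedy covering \cite{Lov} on two scales, in the manner of the baby-step giant-step method \cite{Sh}. The counting of tubes in ray search resembles the bush argument for Kakeya sets \cite{Bo}.

\section{Methods}

Dividing $\Obj$ by $\eps$, \emph{we take $\eps=1$ from now on}, except where $\eps$ is displayed. Then (L) bounds the Lipschitz constant by $\kappa$, and (H) bounds the Hessian by $\kappa^2$. Put
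\begin{equation}
\sigma=\frac{d-1}2,\qquad t_0=\frac1{32\Lambda},\qquad r=\frac1{32\kappa},\qquad J=\lceil\log_2(20\kappa^2)\rceil .
\label{e:par}
\end{equation}
We write $\omega_d=\vol B_1$ and use the bound $\omega_{d-1}/\omega_d\le\sqrt d$.

\subsection{Exploration and exploitation}

Suppose that gradient flow converges exponentially from the set $\{\Obj\le\opt+\eta\}$, as in \cite{KM}. Then each method below can be run to accuracy $\eta$, and a flow of duration $O(\log(1/\eps))$ supplies any finer accuracy $\eps$. We therefore concentrate on exploration.

Three of our four methods work with a guess $z$ for $\opt$. Define the \emph{level} of a point by
\[
\psi(x)=\min\bigl\{j\in\{0,1,2,\dots\}:\ 4(\Obj(x)-z)-1\le2^j\bigr\}.
\]
Level zero means that $\Obj(x)\le z+1/2$. Moving most of the way to $x^\star$ lowers the level.

\begin{lemma}
\label{t:level}
Suppose that Assumption~\ref{a:funnel} holds and $z\ge\opt$.
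\wham{(i)} $\psi\le J$ on $\X$, and $\psi=0$ on $B(x^\star,3r)$.
\wham{(ii)} If $x\in\X$, $0\le t\le t_0$ and $\|y-x^\star-t(x-x^\star)\|\le2r$, then $y\in\X$ and
\[
\psi(y)\le(\psi(x)-1)_+ .
\]
\end{lemma}

\begin{proof}
Let $u=\Obj-\opt$. We have $u(x)\le\kappa\|x-x^\star\|$ under (L), and $u(x)\le\frac12\kappa^2\|x-x^\star\|^2$ under (H). In particular $u\le5\kappa^2$ on $\X$, and (i) follows.

For (ii), let $w=x^\star+t(x-x^\star)$. Then $B(w,2r)\subset\X$, and \eqref{e:funnel} gives $u(w)\le(1+u(x))/32$. Under (L), $u(y)\le u(w)+1/16$. Under (H),
\[
u(y)\le u(y)+u(2w-y)\le2u(w)+\kappa^2\|y-w\|^2\le2u(w)+1/256 .
\]
In both cases $u(y)\le u(x)/2+1/8$. Since $z\ge\opt$, this gives
$4(\Obj(y)-z)-1\le\frac12[4(\Obj(x)-z)-1]$.
\end{proof}

A \emph{test} is a procedure that evaluates a point of level zero whenever $z\ge\opt$. It is stopped when its budget is exhausted, or if its next step is undefined.

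\begin{lemma}
\label{t:bisect}
One evaluation and $J$ tests produce a point with $\Obj\le\opt+1$.
\end{lemma}

\begin{proof}
Maintain numbers $z_-<z_+$ such that $z_-\le\opt$ and some evaluated point has $\Obj\le z_++1/2$. Start with $z_+=\Obj(0)$ and $z_-=\Obj(0)-5\kappa^2$. Run the test at the midpoint $z$. Set $z_+=z$ if it finds a point of level zero, and $z_-=z$ otherwise. After $J$ steps, $z_+-z_-\le1/2$.
\end{proof}

When analyzing a test we may thus assume that $z\ge\opt$.

\subsection{A menu of temperatures}
\label{s:menu}

Consider Langevin dynamics whose temperature is the estimated excess cost divided by the dimension:
\[
dX_t=-\nabla\Obj(X_t)\,dt+\sqrt{2(\Obj(X_t)-z)/d}\;dW_t .
\]
After a time change, this is the diffusion with constant noise that is reversible for the density proportional to $(\Obj-z)^{-d}$. In order to count evaluations we use its Metropolis counterpart.

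\begin{quote}
\wham{Langevin--Metropolis (\LM).}
Let $h=1/(d\kappa)$. For each offset $z=\Obj(0)-i/d$, $0\le i\le\lceil d\kappa\rceil$, set
\[
w(x)=\max\{1,\Obj(x)-z\}^{-d}
\]
and run the following chain from a uniform point of $\X$. With probability $1/2$, stay at $x$. Otherwise propose $y$ uniform in $B(x,h)$, and if $y\in\X$ accept it with probability $\min\{1,w(y)/w(x)\}$. Return the best state seen by any of the chains.
\end{quote}

\begin{proposition}
\label{t:LM}
In class (L), \LM{} satisfies \eqref{e:PAC} with $O(d^4\kappa^3\Lambda^d(L+d\log\kappa))$ evaluations. The implied constant is absolute.
\end{proposition}

The proof is in Appendix~\ref{s:LM}. In fixed dimension, the power of $\kappa$ can be removed by a randomized cutting method (\RC), described in Section~\ref{s:RC}.

\begin{proposition}
\label{t:RC}
In either class, and for $\delta\le1/4$, \RC{} satisfies \eqref{e:PAC} with at most $C(d,\Lambda)\,L(\log\kappa)^5$ evaluations.
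\end{proposition}

\subsection{Exploration without noise}
\label{s:det}

Let $V$ be a maximal $r$-separated subset of $B_1$, so that $\#V\le(3/r)^d$. Its elements are called \emph{candidates}. Fix a candidate $v^\star$ within distance $r$ of $x^\star$. By Lemma~\ref{t:level}, for $x\in\X$ and $0\le t\le t_0$,
\begin{equation}
\|y-v^\star-t(x-v^\star)\|\le r\quad\Longrightarrow\quad\psi(y)\le(\psi(x)-1)_+ .
\label{e:rule}
\end{equation}

The first method holds a population of low points, one of which is close to $v^\star$. A large population leaves many neighborhoods to search. By \eqref{e:rule}, however, the correct neighborhood contains a shrunken copy of the whole population at a lower level, so it is easier to search. The two effects cancel.

\begin{quote}
\wham{Population search (\PS).}
Let $t=\min\{t_0,\sqrt r\}$, and start with $P=V$. For $j=J,\dots,1$, do the following. For each candidate $v$ within distance $4t$ of $P$, form
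\[
S_v=(1-t)v+t(P+B_t).
\]
Choose greedily a set of points that meets every $S_v$, and evaluate them. Replace $P$ by those that have level at most $j-1$.
\end{quote}

\begin{proposition}
\label{t:PS}
In either class, \PS{} is a test, and
\[
\Cd\le C^d(\Lambda^d+\kappa^{d/2})(\log\kappa)^3
\]
for an absolute constant $C$.
\end{proposition}

\begin{proof}
We claim that, at the start of stage $j$, the set $P\subset\X$ has level at most $j$ and contains a point within $4t$ of $v^\star$. This holds for $j=J$. Each $S_v$ lies in $\X\cap B(v,4t)$. Since $t^2\le r$, every point of $S_{v^\star}$ has level at most $j-1$ by \eqref{e:rule}. One such point is evaluated and retained, so the claim persists. The last stage finds a point of level zero.

All of the sets $S_v$ lie in $\Omega=P+B_{8t}$. The Voronoi cell of each $x\in P$ is convex and contains $x$. Hence contraction by $1/8$ about $x$ maps the part of $\Omega$ in that cell into the part of $P+B_t$ in that cell. It follows that
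\[
\vol S_v=t^d\vol(P+B_t)\ge(t/8)^d\vol\Omega .
\]
By averaging, some point lies in at least a fraction $(t/8)^d$ of the sets not yet met. The greedy choice therefore uses at most $1+(8/t)^d\log\#V$ points. Multiply by $J$ stages and by the $J$ tests of Lemma~\ref{t:bisect}.
\end{proof}

Population search uses a single contraction ratio. Using a range of ratios saves one more dimension. The resulting method, ray search (\RS), is described in Section~\ref{s:RS}.

\begin{proposition}
\label{t:RS}
In either class, \RS{} gives $\Cd\le C(d,\Lambda)\,\kappa^\sigma(\log\kappa)^3$.
\end{proposition}

\subsection{Complexity comparisons}

The upper bounds are summarized below, with powers of $\log\kappa$ omitted.
\[
\begin{array}{l|l|l|l}
\text{Method}&\text{Noise}&\text{Evaluations}&\text{Details}\\[.3ex]\hline
\text{Grid}&\text{no}&C^d\kappa^d&\\[.3ex]
\LM\text{, class (L)}&\text{yes}&Cd^5\kappa^3\Lambda^dL&\text{Proposition \ref{t:LM}}\\[.3ex]
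\RC&\text{yes}&C(d,\Lambda)\,L&\text{Proposition \ref{t:RC}}\\[.3ex]
\PS&\text{no}&C^d(\Lambda^d+\kappa^{d/2})&\text{Proposition \ref{t:PS}}\\[.3ex]
\RS&\text{no}&C(d,\Lambda)\,\kappa^{(d-1)/2}&\text{Proposition \ref{t:RS}}
\end{array}
\]
They are matched by the following result, proved in Section~\ref{s:lower}.

\begin{proposition}
\label{t:lower}
Let $\Lambda>1$, $a=\min\{\Lambda-1,1\}/20$ and $\beta=\min\{1,(9/\Lambda)^d\}$. In class (L), suppose that $\Lambda\le3\kappa$ and put $k=\kappa/3$. In class (H), put $k=c\kappa$ for a sufficiently small $c=c(d,\Lambda)>0$, and suppose that $k\ge\Lambda$. Let $n_0=k^\sigma/(3d^{1/4})$.

Consider any algorithm that makes $n$ evaluations, each returning derivatives of every order. Its worst-case failure probability $p$ over the $C^\infty$ members of the class satisfies
\begin{align}
p&\ge1-n\beta,\label{e:low1}\\
p&\ge\tfrac12\exp\{-4n\beta d\log(2+4k/a)\}\qquad\text{if }n\le n_0 .\label{e:low2}
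\end{align}
Moreover, in class (L), any deterministic algorithm that observes only $n\le n_0$ values fails on some star-convex objective.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{t:fixed} and~\ref{t:high}]
Since $\Cs\le\Cd$, the upper bounds follow from the four propositions in the table. For $\delta\le1/4$ we have $L-\log2\ge L/2$. Proposition~\ref{t:lower} therefore gives $\Cd>n_0$ and
\begin{equation}
\Cs\ge\max\left\{\frac3{4\beta},\ \min\left\{\frac{L}{8\beta d\log(2+4k/a)},\ n_0\right\}\right\}.
\label{e:lowAll}
\end{equation}
For fixed $d$ and $\Lambda$, this proves the lower bounds of Theorem~\ref{t:fixed} when $\kappa$ is large. For bounded $\kappa$ they follow from $\Cs\ge1$. The star-convex case follows from the last assertion of Proposition~\ref{t:lower}, together with Proposition~\ref{t:RS}.

In Theorem~\ref{t:high} we have $a\ge1/(20d)$. The right side of \eqref{e:lowAll} is then at least
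\[
C^{-d}\kappa^{-1/2}\max\{\Lambda^d,\min\{\Lambda^dL,\kappa^{d/2}\}\}.
\]
As $L\ge1$, this maximum is at least $F/2$.
\end{proof}

\subsection{Prior knowledge}

None of the methods needs $\opt$, derivatives, or a test for membership in the target set. All four use an upper bound on $\kappa$. The methods \PS, \RS{} and \RC{} also use an upper bound on $\Lambda$. The dynamics of \LM{} do not depend on $\Lambda$, which enters only through the length of the run.

\section{Lower bounds}
\label{s:lower}

The hard objective is a plateau with a well at a random location $v$. A query that lands in the well is masked by a thin ridge along its ray from $v$. The ridges go unnoticed unless $v$ is nearly collinear with two queries. Against a randomized algorithm the ridges must be guessed in advance, and the probability of a correct guess gives \eqref{e:low2}.

\subsection{A family of funnels}

Let $\lambda=\max\{1,\Lambda/3\}$, so that $k\ge\lambda/3$. Given $v\in B_1$ and a finite set $Y\subset\X$ with $\|y-v\|\ge1/k$ for all $y\in Y$, define on $\R^d$
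\begin{equation}
g(x)=\max\Bigl\{\frac\lambda3\|x-v\|,\ \max_{y\in Y}\,\sup_{s\ge0}\bigl[s-k\|x-v-s(y-v)\|\bigr]\Bigr\}.
\label{e:g}
\end{equation}
Each bracket is at most $k\|x-v\|$, so $g$ is finite. It is $k$-Lipschitz, and positively homogeneous of degree one about $v$. Taking $s=1$ shows that $g\ge1$ on $Y$.

Below, the line through two coincident points means any fixed line through that point.

\begin{lemma}
\label{t:ridge}
Let $x\in\X$. If, for each $y\in Y$, the line through $x$ and $y$ is at distance at least $1/k$ from $v$, then $g(x)\le\lambda$.
\end{lemma}

\begin{proof}
The first term of \eqref{e:g} is at most $\lambda$. For $s\le1$ the bracket is at most $1$. For $s>1$,
\[
x-v-s(y-v)=(s-1)\Bigl(v-\frac{sy-x}{s-1}\Bigr),
\]
and $(sy-x)/(s-1)$ lies on the line. So the bracket is at most $s-(s-1)=1$.
\end{proof}

We now smooth $g$. Let $\phi$ be a standard mollifier supported in $B_{a/k}$, and set
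\[
f=(g-a)_+*\phi+\tfrac a9\|\cdot-v\|^2 .
\]
Fix a $C^\infty$ function $\Psi$ on $[0,\infty)$, depending only on $\Lambda$, with $\Psi(0)=0$, $0\le\Psi'\le1$, and
\[
\Psi'=1\ \text{ on }[0,1-5a]\cup[\lambda+3a,\infty),\qquad
\Psi'=0\ \text{ on }[1-4a,\lambda+2a].
\]
Put $\Obj_{v,Y}=2\Psi\circ f$. Its \emph{plateau value} is $H=2\Psi(1)\ge3/2$.

\begin{lemma}
\label{t:family}
The objective $\Obj_{v,Y}$ is $C^\infty$, has minimum $0$ at $v$, and belongs to the class considered in Proposition~\ref{t:lower}. It equals $H$ in a neighborhood of every $x\in\X$ with $1-a\le g(x)\le\lambda$.
\end{lemma}

\begin{proof}
The function $g$ changes by at most $a$ over a distance $a/k$. Hence $g-2a\le f\le g+a$ on $\X$, which proves the last claim.

Euler's identity gives $\nabla g(y)\cdot(y-v)=g(y)$ almost everywhere. Thus $\nabla g(y)\cdot(x-v)\ge g(y)-a$ for almost every $y\in B(x,a/k)$. Integrate against $\phi(x-y)$ over $\{g>a\}$ and add the quadratic term, to obtain
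\begin{equation}
\nabla f(x)\cdot(x-v)\ge f(x).
\label{e:euler}
\end{equation}
Therefore $f(v)=0$, and $f(v+t(x-v))\le tf(x)$ for $0\le t\le1$. Next,
\[
\Psi(s)\le s\le\frac{\lambda+3a}{1-5a}\,\Psi(s),
\qquad
\frac{\lambda+3a}{1-5a}\le\lambda(1+20a)\le\Lambda .
\]
Together these prove \eqref{e:funnel}.

On $\X$ we have $\|\nabla f\|\le k+2a/3$, so $\Obj_{v,Y}$ is $3k$-Lipschitz. Also $\|\nabla^2f\|\le k\|\nabla\phi\|_1+a$, and $\|\nabla\phi\|_1\le C(d)k/a$. Since $k\ge1/3$, it follows that $\|\nabla^2\Obj_{v,Y}\|\le C(d,\Lambda)k^2$. This gives (L) or (H) for the respective choices of $k$.
\end{proof}

These objectives are nondecreasing along rays from $v$, so their energy barrier is zero. On the target set $\{\Obj_{v,Y}\le1\}$ we have $\Obj_{v,Y}=2f$. There \eqref{e:euler} and $f\ge\frac a9\|\cdot-v\|^2$ give $\|\nabla\Obj_{v,Y}\|^2\ge\frac{2a}9\Obj_{v,Y}$, which is the form of inequality used for exploitation in \cite{KM}.

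\subsection{Proof of Proposition~\ref{t:lower}}

Fix the internal randomness of the algorithm. Let $x_1,\dots,x_n$ be the points that it evaluates when every answer is the value $H$ with vanishing derivatives. If the objective equals $H$ near all of these points, the algorithm follows this trajectory and fails.

Choose $v$ uniformly in $B_1$, independently of the algorithm. Call $x_i$ \emph{close} if $\|x_i-v\|<3/\lambda$. Each $x_i$ is close with probability at most $\beta$. If none is close and $Y=\emptyset$, then $1\le g(x_i)\le\lambda$ for all $i$. By Lemma~\ref{t:family} the algorithm fails, and averaging proves \eqref{e:low1}.

For \eqref{e:low2}, fix an $(a/k)$-net of $\X$ with $M\le(1+4k/a)^d$ points, and let $m=\lfloor4n\beta\rfloor$. Independently of everything else, choose $Y$ uniformly among the subsets of the net of size at most $m$. There are at most $(M+1)^m$ of these. Delete any points of $Y$ at distance less than $1/k$ from $v$.

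Let $x_i'$ be a net point nearest to $x_i$. Call $v$ \emph{good} if at most $m$ of the queries are close, and $v$ is at distance at least $1/k$ from the line through $x_i$ and $x_j'$ for all $i,j$. The first condition fails with probability at most $1/4$, by Markov's inequality. For $n\le n_0$, the second fails with probability at most
\begin{equation}
n^2\,\frac{2\omega_{d-1}k^{-(d-1)}}{\omega_d}\le\frac29 .
\label{e:tubes}
\end{equation}
So $v$ is good with probability at least $1/2$.

Given a good $v$, we have $Y=\{x_i':x_i\text{ is close}\}$ with probability at least $(M+1)^{-m}$. In that event Lemma~\ref{t:ridge} gives $g(x_i)\le\lambda$ for all $i$. A close query has $g(x_i)\ge g(x_i')-a\ge1-a$, and any other query has $g(x_i)\ge1$. By Lemma~\ref{t:family} the algorithm fails. Its average failure probability is therefore at least $\frac12(M+1)^{-m}$, which proves \eqref{e:low2}.

Finally, consider a deterministic algorithm that observes only values, and answer $2$ to every query. By \eqref{e:tubes}, some $v\in B_1$ is at distance at least $1/k$ from the line through $x_i$ and $x_j$ for all $i,j$. Take $\lambda=1$ and $Y=\{x_1,\dots,x_n\}$ in \eqref{e:g}. Then $g(x_i)=1$ for all $i$. The objective $2g$ is star-convex and $\kappa$-Lipschitz, has minimum $0$, and agrees with all of the answers. \qed

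\section{Upper bounds in fixed dimension}

In this section $c,C,c_1,C_1$ are positive constants depending only on $d$ and $\Lambda$. We assume that $z\ge\opt$.

\subsection{Search along a line}

\begin{lemma}
\label{t:line}
Given a line, a deterministic procedure with at most $CJ$ evaluations finds a point of level zero, provided that $v^\star$ is within distance $r$ of the line.
\end{lemma}

\begin{proof}
Let $\bar v$ be the projection of $v^\star$ on the line. Maintain a segment $I$ containing $\bar v$, starting from the intersection of the line with $\X$. Let $m=\lceil4/t_0\rceil$. Evaluate $m+1$ equally spaced points of $I$, including its ends, and let $x$ be one of least level. Stop if $\psi(x)=0$.

Suppose that $\psi(x)\ge1$ and $\|x-\bar v\|>|I|/4$, where $|I|$ is the length of $I$. Some evaluated point $y$ between $\bar v$ and $x$ is within $|I|/m$ of $\bar v$. Then $y=\bar v+t(x-\bar v)$ with $t\le t_0$, and \eqref{e:rule} gives $\psi(y)<\psi(x)$, a contradiction.

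We may therefore replace $I$ by $I\cap B(x,|I|/4)$, which is at most half as long. After $O(J)$ rounds $|I|\le r$. Every point of $I$ then has level zero, by Lemma~\ref{t:level}(i).
\end{proof}

\subsection{Ray search}
\label{s:RS}

The test \RS{} maintains a set $A\subset V$ of live candidates, initially $A=V$. It proceeds in phases, each given by the following lemma.

\begin{lemma}
\label{t:phase}
Suppose that $v^\star\in A$. There is a deterministic procedure, with at most $CJr^{-\sigma}$ evaluations, that has one of two outcomes. Either it finds a point of level zero, or it removes $m\ge1$ candidates other than $v^\star$ after at most $CJr^{-\sigma}m/\#A$ evaluations.
\end{lemma}

\begin{proof}
Among closed balls $B(o,\rho)$ with $r\le\rho\le1$, choose one that maximizes the ratio $\#(A\cap B(o,\rho))/\rho^\sigma$. Let $A_0=A\cap B(o,\rho)$, let $\mu$ be the uniform distribution on $A_0$, and put $\theta=(r/\rho)^\sigma$. Comparison with $B_1$ gives
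\begin{equation}
\theta\,\#A_0\ge r^\sigma\#A .
\label{e:eff}
\end{equation}
Also $\theta\ge r^\sigma$. It therefore suffices, unless level zero is found, to do one of the following:
\begin{itemize}
\item[(a)] remove at least $\theta\,\#A_0$ candidates with $CJ$ evaluations;
\item[(b)] remove at least $\#A_0/4$ candidates with $CJ/\theta$ evaluations.
\end{itemize}

\wham{Two easy cases.}
Let $\theta_0=\theta_0(d,\Lambda)>0$ be small. If $\theta>\theta_0$, then $\rho\le Cr$, and $\#A_0\le C$ because $V$ is $r$-separated. Evaluate every point of $A_0$. Since $\psi(v^\star)=0$, this achieves (b).

If the $r$-neighborhood of some line has $\mu$-mass at least $\theta$, apply Lemma~\ref{t:line} to that line. If the search fails, remove the candidates in the neighborhood. This achieves (a).

From now on we assume that $\theta\le\theta_0$ and that
\begin{equation}
\mu(\text{$r$-neighborhood of any line})\le\theta .
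\label{e:light}
\end{equation}
For small $\theta_0$ we have $\rho/16\ge r$. Since $\sigma\ge1/2$, the choice of the ball then gives
\begin{equation}
\mu(B(y,\rho/16))\le16^{-\sigma}\le1/4\qquad\text{for all }y .
\label{e:spread}
\end{equation}

\wham{Tubes and populations.}
Let $\Omega=B(o,2\rho)\cap\X$, and use the scaled volume $|U|=\rho^{-d}\vol U$. The set $\Omega$ contains $B(v,\rho)$ for each $v\in A_0$, so $\omega_d\le|\Omega|\le2^d\omega_d$. For $v\in A_0$ and $x\in\Omega$, define the tube
\[
T(v,x)=\{v+t(x-v):\ t_0/2\le t\le t_0\}+B_{r/2}\ \subset\ \Omega .
\]
Note that $\theta^2=(r/\rho)^{d-1}$. We use three properties of tubes.
\begin{itemize}
\item[(T1)] If $\|x-v\|>\rho/16$, then $|T(v,x)|\ge4c_1\theta^2$.
\item[(T2)] For fixed $v$ and $x$, the set of $y\in\Omega$ for which $T(v,y)$ meets $T(v,x)$ has scaled volume at most $C_1\theta^2$. Indeed, $v+t(y-v)$ is then within $r$ of the line through $v$ and $x$ for some $t\ge t_0/2$. So $y$ is within $2r/t_0$ of that line.
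\item[(T3)] If $y\in T(v,x)$, then $v$ is within $r$ of the line through $x$ and $y$. Indeed, $v$ is within $r/(2(1-t))$ of $(y-tx)/(1-t)$.
\end{itemize}
Set $N=\lfloor c_1/(8C_1\theta)\rfloor$. For small $\theta_0$ we have $N\ge c_1/(16C_1\theta)$ and $|\Omega|\ge c_1\theta/2$.

Given a list of points of $\Omega$, say that $y$ is \emph{new for $v$} if $\|y-v\|>\rho/16$ and $T(v,y)$ is disjoint from $T(v,x)$ for every $x$ in the list. A \emph{population of level $j$} is a list $x_1,\dots,x_N$ of points of $\Omega$, each of level at most $j$, with the following property. Each $x_i$ is new, relative to its predecessors, for all $v$ in a set $A_i\subset A_0$ with $\mu(A_i)\ge1/2$.

\wham{Step 1: every large set contains a new point.}
Consider a list of fewer than $N$ points, and a measurable $U\subset\Omega$ with $|U|\ge c_1\theta/2$. Draw $y$ uniformly from $U$, and $v$ independently from $\mu$. By \eqref{e:spread} and (T2), the probability that $y$ is not new for $v$ is at most
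\[
\frac14+\frac{NC_1\theta^2}{|U|}\le\frac12 .
\]
Hence some $y\in U$ is new for a set of $\mu$-mass at least $1/2$. Applying this $N$ times with $U=\Omega$ gives a population of level $J$, with no evaluations.

\wham{Step 2: a population yields a large set of informative points.}
Let $x_1,\dots,x_N$ be a population. Let $A'\subset A_0$ be the candidates not yet removed, and suppose that $\mu(A')\ge3/4$. Define
\[
q(y)=\sum_{i=1}^N\mu\{v\in A_i\cap A':\ y\in T(v,x_i)\}.
\]
For fixed $v$, the tubes $T(v,x_i)$ with $v\in A_i$ are disjoint, so no candidate is counted twice in this sum.

By (T3) and \eqref{e:light}, $q\le N\theta$. Since $\mu(A_i\cap A')\ge1/4$, (T1) shows that the scaled integral of $q$ is at least $c_1N\theta^2$. At least $c_1N\theta^2/2$ of this integral comes from the set
\[
U=\{y\in\Omega:\ q(y)\ge c_1N\theta^2/(2|\Omega|)\}.
\]
Therefore $|U|\ge c_1\theta/2$. Moreover, $q\ge c\theta$ on $U$.

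\wham{Step 3: every evaluation makes progress.}
Suppose that we hold a population of level $j\ge1$, and an incomplete list for the population of level $j-1$. Form $U$ as in Step 2. By Step 1, choose $y\in U$ that is new, relative to the incomplete list, for a set of $\mu$-mass at least $1/2$. Evaluate $y$.

If $\psi(y)\le j-1$, append $y$ to the incomplete list. When this list has $N$ points it becomes the current population, and a new list is begun.

If $\psi(y)\ge j$, then by \eqref{e:rule} none of the candidates counted in $q(y)$ is $v^\star$. Remove them. This lowers $\mu(A')$ by at least $c\theta$.

Repeat, recomputing $U$ each time, until level zero is found or $\mu(A')<3/4$. There are at most $JN$ evaluations of the first kind and $C/\theta$ of the second. This achieves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:RS}]
Apply Lemma~\ref{t:phase} repeatedly. Since $v^\star$ is never removed, some phase finds a point of level zero. Over the earlier phases, the sum of the ratios $m/\#A$ is at most $\sum_{i\le\#V}1/i\le CJ$. The test therefore uses at most $CJ^2r^{-\sigma}$ evaluations. Now apply Lemma~\ref{t:bisect}.
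\end{proof}

\subsection{Randomized cutting}
\label{s:RC}

By Lemma~\ref{t:level}, every $v\in B(x^\star,2r)$ satisfies
\begin{equation}
\psi(v+t(x-v))\le(\psi(x)-1)_+,\qquad x\in\X,\ \ 0\le t\le t_0 .
\label{e:center}
\end{equation}
The level cannot decrease at every step of a closed cycle. We construct cycles whose points have smooth densities, so that their mean levels can be estimated from one uniform sample.

\begin{lemma}
\label{t:cycle}
To each nondegenerate simplex $\Delta=(v_0,\dots,v_d)$ one can assign random points $X_0,\dots,X_{d+1}$ of $\Delta$ such that $X_{d+1}=X_0$ and
\[
X_{j+1}=v_j+T_j(X_j-v_j),\qquad 0\le T_j\le t_0,\quad 0\le j\le d .
\]
Each $X_j$ has a density $q_j^\Delta(x)$ that is a smooth function of $(\Delta,x)$. The construction commutes with affine maps.
\end{lemma}

\begin{proof}
Let $b=4/t_0$ and $\alpha_0=1$. Let $(\alpha_1,\dots,\alpha_d)$ have a fixed smooth density with compact support in $\prod_i(b^i,2b^i)$. Let $X_j$ be the weighted average of the vertices, with weight $b^{d+1}\alpha_i$ for $i<j$ and weight $\alpha_i$ for $i\ge j$. Then $X_{d+1}=X_0$.

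Passing from $j$ to $j+1$ increases only the weight of $v_j$. So the recursion holds, with $T_j$ the ratio of the total weights. This ratio is at most $4b^{d+j}/b^{d+j+1}=t_0$. Finally, $(\alpha_1,\dots,\alpha_d)\mapsto X_j$ is a diffeomorphism from the positive orthant onto the interior of $\Delta$, which gives the densities.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:RC}]
The test maintains a convex body $E\subset\X$, initially $\X$. Call an ordered simplex \emph{large} if its vertices are in $E$ and its volume is at least $\frac12d^{-d}\vol E$.

In one round, evaluate $n$ independent uniform points $Z_1,\dots,Z_n$ of $E$. Stop if one of them has level zero. Otherwise form, for each large simplex,
\[
\widehat\psi_j^\Delta=\frac{\vol E}{n}\sum_{l=1}^nq_j^\Delta(Z_l)\,\psi(Z_l).
\]
\emph{Reject} a point if it is the vertex $v_j$ of some large simplex with $\widehat\psi_{j+1}^\Delta>\widehat\psi_j^\Delta-1/2$. Replace $E$ by the closed convex hull $E'$ of the points of $E$ that are not rejected.

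\wham{The volume is halved.}
Since $\widehat\psi_{d+1}^\Delta=\widehat\psi_0^\Delta$, every large simplex has a rejected vertex. The volume of a simplex is continuous, and convex in each vertex. Hence every simplex in $E'$ has volume at most $\frac12d^{-d}\vol E$. Relative to a simplex of maximal volume in a convex body, all points of the body have barycentric coordinates at most $1$. The body therefore has at most $d^d$ times the volume of that simplex. It follows that $\vol E'\le\frac12\vol E$.

\wham{The ball $B(x^\star,2r)$ survives.}
By John's theorem, an affine map puts $E$ between $B_1$ and $B_d$. In these coordinates the large simplices lie in a fixed compact set of nondegenerate simplices. So $(\vol E)\,q_j^\Delta(x)$ is bounded by $C$ and is $C$-Lipschitz in $\Delta$, uniformly in $x$.

Let $\psi'=\psi-\mathbf 1\{\psi=0\}$. Both $\psi$ and $\psi'$ are bounded by $J$ in absolute value. Apply Hoeffding's inequality on a $(c/J)$-net of the large simplices, which has at most $(CJ)^{d(d+1)}$ elements. Take $n=\lceil CJ^2\log(J/\delta')\rceil$. Then, with probability at least $1-\delta'$, every $\widehat\psi_j^\Delta$ is within $1/4$ of $\mathsf E\psi(X_j)$, and the same holds for the estimates formed with $\psi'$.

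If no sample has level zero, the estimates for $\psi$ and $\psi'$ coincide. If $v_j\in B(x^\star,2r)$, then \eqref{e:center} gives $\psi'(X_{j+1})\le\psi(X_j)-1$. Hence $\widehat\psi_{j+1}^\Delta\le\widehat\psi_j^\Delta-1/2$, and $v_j$ is not rejected.

\wham{Counting evaluations.}
A set that contains $B(x^\star,2r)$ can be halved in volume at most $CJ$ times, starting from $\X$. If all of the estimates are accurate, level zero is thus found within $CJ$ rounds. The $J$ tests of Lemma~\ref{t:bisect} use at most $CJ^2$ rounds. With $\delta'=\delta/(CJ^2)$, the total number of evaluations is at most $CJ^4(L+\log J)\le CL(\log\kappa)^5$.
\end{proof}

\section{Conclusions}

On funnels of fixed dimension and distortion $\Lambda>1$, the cost of confidence has two regimes, up to logarithmic factors. Work grows linearly in $\log(1/\delta)$ until it reaches $\kappa^{(d-1)/2}$. At that budget a deterministic method succeeds with certainty. The threshold is the number of points whose connecting lines can cover the search region at resolution $1/\kappa$.

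In high dimension the same picture holds for Lipschitz funnels, up to the factors in Theorem~\ref{t:high}. Each unit of confidence then costs $\Lambda^d$ evaluations, and Langevin--Metropolis exploration attains this rate.

We have not determined the logarithmic factors in Theorem~\ref{t:fixed}, or the exact exponential base in Theorem~\ref{t:high}. It also remains open whether the deterministic saving in evaluations can be matched by a saving in arithmetic.

\appendix

\section{Langevin--Metropolis exploration}
\label{s:LM}

\begin{proof}[Proof of Proposition~\ref{t:LM}]
Since $0\le\Obj(0)-\opt\le\kappa$, one of the offsets satisfies $\opt-1/d\le z\le\opt$. We bound the time that this chain takes to reach $S=\{\Obj\le\opt+1\}$. Write $u=\Obj-\opt$ and $G=\max\{1,\Obj-z\}$, so that $w=G^{-d}$ and
\begin{equation}
\max\{1,u\}\le G\le(1+1/d)\max\{1,u\}.
\label{e:G}
\end{equation}

\wham{Local energy.}
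Let $P$ be the transition kernel, which is self-adjoint and nonnegative on $L_2(w)$. For $f\in L_2(w)$ put
\[
D(x)=\frac1{\vol B_h}\int_{B(x,h)\cap\X}(f(x)-f(y))^2\,dy .
\]
The function $\log w$ is $d\kappa$-Lipschitz, so $w(y)\ge w(x)/e$ on $B(x,h)\cap\X$. Hence
\begin{equation}
\langle f,(I-P)f\rangle_w\ge\frac1{4e}\int_\X Dw .
\label{e:dir}
\end{equation}

For $x\in\X$, at least a quarter of $B(x,h)$ lies in $\X$. To see this, take the worst case $x=(2,0,\dots,0)$. For $\xi\in B_1$ we have $x+h\xi\in\X$ if $\xi_1\le-h/4$, and such $\xi$ form a fraction at least $1/2-\sqrt d\,h/4$ of $B_1$.

Let $x,x'\in\X$ with $\|x-x'\|\le h/(8\sqrt d)$. At most an eighth of $B(x,h)$ lies outside $B(x',h)$. Averaging over $y\in B(x,h)\cap B(x',h)\cap\X$ then gives
\begin{equation}
(f(x)-f(x'))^2\le16\,(D(x)+D(x')).
\label{e:step}
\end{equation}

\wham{Paths to the minimizer.}
Let $m=\lceil24\sqrt d/h\rceil$, $s_j=1-j/m$ and $x_j=x^\star+s_j(x-x^\star)$. For $x\notin S$, let $\nu\ge1$ be the first index with $x_\nu\in S$. If $f$ vanishes on $S$, then \eqref{e:step} and Cauchy--Schwarz give
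\[
f(x)^2\le32m\sum_{j\le\nu}D(x_j).
\]

For $j<\nu$, \eqref{e:funnel} gives $1<u(x_j)\le\Lambda s_jG(x)$. Also $1<u(x_{\nu-1})\le3\kappa s_{\nu-1}$ and $m\ge24d\kappa$, so $s_\nu\ge(1-1/(8d))s_{\nu-1}>0$. Combining these facts with \eqref{e:G} yields
\[
w(x)\le4\Lambda^ds_j^d\,w(x_j),\qquad0\le j\le\nu .
\]
The map $x\mapsto x_j$ has Jacobian $s_j^d$. Integrating and using \eqref{e:dir},
\[
\int_\X f^2w\le128m^2\Lambda^d\int_\X Dw\le\gamma^{-1}\langle f,(I-P)f\rangle_w,
\qquad\gamma^{-1}=512e\,m^2\Lambda^d .
\]

\wham{Hitting time.}
The kernel killed on $S$ therefore has norm at most $1-\gamma$. By Cauchy--Schwarz, the chain started from the uniform distribution avoids $S$ for $n$ steps with probability at most
\[
(\max w/\min w)^{1/2}e^{-\gamma n}\le(4\kappa)^{d/2}e^{-\gamma n}.
\]
It suffices to take $n=\lceil\gamma^{-1}(L+\frac d2\log(4\kappa))\rceil$. Finally, $\gamma^{-1}=O(d^3\kappa^2\Lambda^d)$, and there are $O(d\kappa)$ chains.
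\end{proof}

\end{document}
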